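# A Short Proof of the Convergence of Stochastic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is annealing on a finite state space in which the energy and the communication matrix change with the temperature. Suppose that the energies converge pointwise, and that the communication matrices converge to an irreducible matrix with symmetric support and positive diagonal, superexponentially fast outside that support. Robini and Magnin proved that SC is then a generalized simulated annealing (GSA) algorithm. Using a theorem of Catoni, they deduced that suitable piecewise-constant exponential cooling fails with probability at most $N^{-\alpha}$ after $N$ steps, for any $\alpha<1/D$ and all large $N$, where $D$ is the difficulty of the energy landscape. We prove both statements from first principles and under the same assumptions. The first follows from a single identity. For the second, the cycle decomposition behind Catoni's theorem is replaced by the pigeonhole principle and two elementary estimates at fixed temperature. The argument applies to every GSA process whose rate function is induced by the energy, whether reversible or not.

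**Key words.** optimization, simulated annealing, stochastic continuation, Markov chains with rare transitions, cooling schedules

**AMS subject classifications.** 60J10, 65C05, 90C27

## 1. Introduction.

### 1.1. Background.

Simulated annealing (SA) minimizes a function on a finite set by running a Metropolis chain at decreasing temperatures. Hajek [7] characterized the cooling schedules for which it converges. When the number $N$ of iterations is fixed in advance, the best achievable failure probability is roughly $N^{-1/D}$, where $D$ is a constant of the energy landscape. This is due to Catoni [1] for SA and to Trouvé [14] for generalized simulated annealing (GSA). Cot and Catoni [4] and Catoni [2] showed that piecewise-constant exponential schedules come arbitrarily close to this exponent.

Stochastic continuation (SC) lets the energy vary with the temperature [11], and also the communication mechanism [12, 13]. The main theorem of Robini and Magnin [12, Theorem 2.2] says that, under six mild conditions, SC is a GSA algorithm whose rate function is induced by the target energy. Their proof checks the definition in three cases. The convergence speed, which is the purpose of the theorem, is then imported from [2]. Most of the work lies in this second step. It rests on the graph formulas of Freidlin and Wentzell [5], on the decomposition of the state space into cycles, and on estimates of exit times and exit points.

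Annealing can also be analyzed by functional inequalities, beginning with Holley and Stroock [9]. Recent work based on weak Poincaré inequalities [10] and on discrete optimal transport [8] gives sampling guarantees without requiring the chain to mix at every temperature. The annealing results of [8, 10] concern reversible kernels, whereas SC kernels need not be reversible and their invariant measures are generally not explicit.

### 1.2. Contributions of this paper.

#### 1.2.1. The reduction to GSA.

We first prove the theorem of Robini and Magnin, with unchanged hypotheses and conclusion, from one identity valid for all pairs of states. The ingredients are those of [12, Appendix D], and the gain is that the diagonal no longer needs a limit computation of its own.

#### 1.2.2. The convergence speed.

The main simplification is a direct proof of the convergence speed of GSA, for rate functions induced by the energy. If a temperature stage misses the global minima, then some other state $x$ occupies a fraction at least $1/|E|$ of that stage, where $E$ is the state space. If the energy of $x$ is high, Markov's inequality shows that this is unlikely. If it is low, the definition of $D$ makes the barrier between $x$ and the global minima low as well, and so many returns to $x$ without an escape are also unlikely. The proof uses no cycles, spanning trees, or mixing estimates, and it quotes nothing beyond textbook facts on finite Markov chains.

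Several ingredients are borrowed. The exponent and the geometric progression of temperatures come from [1, 2, 4, 14]. Balancing orders of magnitude across cuts goes back to Connors and Kumar [3]. The expression of an escape probability as a Dirichlet form is standard (see [6] for nonreversible chains), and bounding that form along a path of least elevation is in the manner of [9]. To our knowledge, the occupation-time argument that joins these ingredients has not been used before to obtain the exponent $1/D$.

### 1.3. Outline.

Section 2 gives the definitions and the results, and section 3 concludes. Appendix A establishes the estimates at fixed temperature. Appendices B and C prove the two theorems.

## 2. Convergence of stochastic continuation.

Throughout, $U$ is a real function on a finite set $E$, with minimum $U_{\min}$ attained on the set $E_{\min}$. We write $[\![a,b]\!]=\{a,\dots,b\}$ and $t^+=\max\{t,0\}$, and we set $\ln 0=-\infty$.

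### 2.1. Foundations: Generalized simulated annealing.

A *GSA process* is a family $(Q_\beta)_{\beta\geqslant0}$ of Markov matrices on $E$ such that the limits

$$
V(x,y)=\lim_{\beta\to+\infty}-\beta^{-1}\ln Q_\beta(x,y)\in[0,+\infty] \tag{2.1}
$$

exist and the *rate function* $V$ is irreducible. Irreducibility means that any state is joined to any other by an *admissible path*, that is, a path $(\gamma_i)_{i=0}^m$ with $V(\gamma_{i-1},\gamma_i)<+\infty$ for all $i$. The rate function is *induced by $U$* if

$$
\forall (x,y)\in E^2,\qquad U(x)+V(x,y)=U(y)+V(y,x). \tag{2.2}
$$

Given a nondecreasing cooling schedule $(\beta_n)_n$, the corresponding *GSA algorithm* is the Markov chain $(X_n)_n$ whose $n$th transition has matrix $Q_{\beta_n}$. Its failure probability at the horizon $N$ is

$$
\mathcal M(N)=\max_{x\in E}\mathrm P(X_N\notin E_{\min}\mid X_0=x).
$$

A *schedule with $\nu$ stages* is given by numbers $0<b_1\leqslant\dots\leqslant b_\nu$ and the rule $\beta_n=b_{\lceil \nu n/N\rceil}$ for $n\in[\![1,N]\!]$. Both $\nu$ and the $b_k$ may depend on $N$. The piecewise-constant exponential schedules of [12] are those with

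$$
b_k=\beta_{\min}\left(\frac{\beta_{\max}}{\beta_{\min}}\right)^{\frac{k-1}{\nu-1}}. \tag{2.3}
$$

### 2.2. Difficulty and convergence speed.

When discussing convergence we assume that $U$ is not constant, since otherwise $\mathcal M(N)=0$. The *depth* of a state $x\notin E_{\min}$ is

$$
\delta(x)=\min_{\gamma}\,\max_{i}\,\bigl(U(\gamma_{i-1})+V(\gamma_{i-1},\gamma_i)\bigr)-U(x)\geqslant0,
$$

where $\gamma$ ranges over the admissible paths from $x$ to $E_{\min}$. With $x$ ranging over $E\setminus E_{\min}$, put

$$
D=\max_x\frac{\delta(x)}{U(x)-U_{\min}},\qquad \delta_{\max}=\max_x\delta(x),\qquad u=\min_x\,\bigl(U(x)-U_{\min}\bigr)>0 .
$$

The constant $D$ is the *difficulty* of the energy landscape, as in [12, section 2.2].

**Theorem 2.1.** *Consider a GSA process with rate function induced by $U$. Fix $\alpha>0$, $r\geqslant1$, and $\Delta>\delta_{\max}$ such that $\alpha rD<1$. Use schedules with $\nu=N^{o(1)}$ stages such that $b_1\to+\infty$ as $N\to+\infty$ and, for $N$ large enough,*

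(a) $b_1\leqslant(\ln N)/\Delta$,

(b) $b_k\leqslant r\,b_{k-1}$ *for all* $k\in[\![2,\nu]\!]$,

(c) $b_\nu\geqslant(\alpha/u)\ln N$.

*Then $\mathcal M(N)\leqslant N^{-\alpha+o(1)}$ as $N\to+\infty$.*

*Proof.* See Appendix B. ∎

### 2.3. Stochastic continuation.

Let $(q_\beta)_{\beta\geqslant0}$ be Markov matrices on $E$, and let $(U_\beta)_{\beta\geqslant0}$ be real functions on $E$. The associated *SC algorithm* uses the transitions

$$
Q^{\mathrm{SC}}_\beta(x,y)=q_\beta(x,y)\exp\bigl(-\beta(U_\beta(y)-U_\beta(x))^+\bigr),\qquad y\neq x,
$$

with the remaining mass placed on the diagonal. The support $\operatorname{supp}(q)$ of a matrix $q$ is the set of pairs $(x,y)$ with $q(x,y)>0$.

**Theorem 2.2** (Robini and Magnin [12]). *Suppose that, as $\beta\to+\infty$,*

(i) $U_\beta\to U$ *pointwise,*

(ii) $q_\beta\to q^\star$ *entrywise,*

*and that the Markov matrix $q^\star$ has the following properties:*

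(iii) *it is irreducible,*

(iv) *its support is symmetric,*

(v) *its diagonal entries are positive,*

(vi) $-\beta^{-1}\ln q_\beta(x,y)\to+\infty$ *whenever* $q^\star(x,y)=0$.

*Then the SC algorithm is a GSA algorithm, and its rate function*

$$
V^{\mathrm{SC}}(x,y)=\begin{cases}(U(y)-U(x))^+&\text{if }q^\star(x,y)>0,\\ +\infty&\text{otherwise}\end{cases}
$$

*is induced by $U$.*

*Proof.* See Appendix C. ∎

On $\operatorname{supp}(q^\star)$ we have $U(x)+V^{\mathrm{SC}}(x,y)=\max\{U(x),U(y)\}$. The depths and the difficulty of SC are therefore those of standard SA with energy $U$ and communication matrix $q^\star$.

**Corollary 2.3.** *Consider an SC algorithm satisfying* (i)–(vi) *or, more generally, a GSA process with rate function induced by $U$. Let $\alpha>0$ satisfy $\alpha D<1$. Then $\mathcal M(N)\leqslant N^{-\alpha}$ for $N$ large enough under each of the following schedules of the form* (2.3):

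1. $\beta_{\min}=c_1\ln N$ *and* $\beta_{\max}=c_2\ln N$, *for suitable $c_1$, $c_2$, and $\nu$ independent of $N$;*
2. $\beta_{\min}=(\ln N)^{1/2}$, $\beta_{\max}=(\ln N)^2$, *and* $\nu=\lceil\ln N\rceil$.

*Proof.* By Theorem 2.2 it suffices to treat GSA. Choose $\alpha'>\alpha$ and $r>1$ with $\alpha'rD<1$, and choose $\Delta>\max\{\delta_{\max},u/\alpha'\}$. For the first schedule, take $c_1=1/\Delta$, $c_2=\alpha'/u$, and $\nu\geqslant2$ so large that $(c_2/c_1)^{1/(\nu-1)}\leqslant r$. For the second, the ratio $b_k/b_{k-1}=(\ln N)^{3/(2\nu-2)}$ tends to 1. In both cases Theorem 2.1 applies with $\alpha'$ in place of $\alpha$. ∎

*Remark* 1. Part 1 contains the theorem of Catoni quoted as [12, Theorem 2.1], on taking $\alpha=1/((1+\varepsilon)D)$. It also contains the convergence statement for SC that follows [12, Theorem 2.2]. The converse result, that the exponent $1/D$ cannot be improved for GSA [14], is neither used nor reproved here.

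*Remark* 2. The schedule in part 2 depends on neither $\alpha$ nor the landscape, although the threshold on $N$ does. Universal schedules of this kind are due to Cot and Catoni [4]. Their result, as quoted in [12, Remark 1], assumes that $Q_\beta(x,y)$ is within a constant factor of $\mathrm e^{-\beta V(x,y)}$. For the bound above, the limits (2.1) suffice.

*Remark* 3. Appendices A and B use (2.1) only for $x\neq y$, and Appendix C needs (v) only for $x=y$. Hence Corollary 2.3 remains true for SC without condition (v), with the depths computed along paths that have no self-loops.

## 3. Conclusion.

The convergence theorem for SC and its consequence for exponential cooling can both be proved by elementary means. Only two properties of the chain at fixed temperature are needed: it is unlikely to be found far above its starting energy, and its probability of escaping from a state to the global minima is bounded below in terms of the depth of that state. The exponent $1/D$ arises from using the first property for high states and the second for low states.

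## Appendix A. Estimates at fixed temperature.

Consider a GSA process with rate function induced by $U$. For large $\beta$, the matrix $Q_\beta$ is irreducible, so it has a unique invariant probability measure $\mu_\beta$, which is positive. Since $E$ is finite, the $o(\beta)$ terms below are uniform over states and subsets of $E$.

**Lemma A.1.** *As $\beta\to+\infty$, we have $\mu_\beta(y)/\mu_\beta(x)=\exp\bigl(-\beta(U(y)-U(x))+o(\beta)\bigr)$.*

*Proof.* Put $w(x)=\mu_\beta(x)\mathrm e^{\beta U(x)}$. For a nonempty proper subset $S$ of $E$, put

$$
C(S)=\sum_{x\in S,\,y\notin S}\mathrm e^{-\beta U(x)}Q_\beta(x,y).
$$

By (2.1), $-\beta^{-1}\ln C(S)$ tends to $\min_{x\in S,\,y\notin S}(U(x)+V(x,y))$. This limit is finite by irreducibility, and by (2.2) it is the same for $S$ and $S^c$. Thus $C(S^c)/C(S)=\mathrm e^{o(\beta)}$. The stationary flows out of and into $S$ are equal, so

$$
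C(S)\,\min_S w\;\leqslant\sum_{x\in S,\,y\notin S}\mu_\beta(x)Q_\beta(x,y)=\sum_{x\in S,\,y\notin S}\mu_\beta(y)Q_\beta(y,x)\;\leqslant\; C(S^c)\,\max_{S^c}w .
$$

List the states in decreasing order of $w$, and let $S$ run through the initial segments of the list. Consecutive values of $w$ then differ by a factor $\mathrm e^{o(\beta)}$, and hence so do any two values. ∎

For $x\notin E_{\min}$, let $p_\beta(x)$ be the probability that the homogeneous chain with matrix $Q_\beta$, started at $x$, enters $E_{\min}$ before returning to $x$.

**Lemma A.2.** *As $\beta\to+\infty$,*

$$
\sup_{n\geqslant0}Q_\beta^n(x,y)\leqslant\exp\bigl(-\beta(U(y)-U(x))^++o(\beta)\bigr)\qquad\text{for all }x,y\in E, \tag{A.1}
$$

$$
p_\beta(x)\geqslant\exp\bigl(-\beta\delta(x)+o(\beta)\bigr)\qquad\text{for all }x\notin E_{\min}. \tag{A.2}
$$

*Proof.* Invariance gives $Q_\beta^n(x,y)\leqslant\min\{1,\mu_\beta(y)/\mu_\beta(x)\}$, so (A.1) follows from Lemma A.1.

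For (A.2), let $h(y)$ be the probability, starting from $y$, of hitting $x$ before $E_{\min}$, time 0 included. Then $h(x)=1$ and $Q_\beta h(x)=1-p_\beta(x)$. Moreover, $h=0$ on $E_{\min}$, and $h=Q_\beta h$ outside $E_{\min}\cup\{x\}$. Expanding the square and using the invariance of $\mu_\beta$, we get

$$
\sum_{y,z}\mu_\beta(y)Q_\beta(y,z)\bigl(h(y)-h(z)\bigr)^2=2\sum_y\mu_\beta(y)h(y)\bigl(h(y)-Q_\beta h(y)\bigr)=2\mu_\beta(x)p_\beta(x).
$$

Fix a path attaining the minimum in the definition of $\delta(x)$. Its length $m$ does not depend on $\beta$. Along this path $h$ goes from 1 to 0, so some step $(y,z)$ has $h(y)-h(z)\geqslant1/m$. Keeping only that term on the left gives

$$
p_\beta(x)\geqslant\frac{\mu_\beta(y)\,Q_\beta(y,z)}{2m^2\,\mu_\beta(x)}=\exp\bigl(-\beta(U(y)+V(y,z)-U(x))+o(\beta)\bigr),
$$

by Lemma A.1 and (2.1). Finally, $U(y)+V(y,z)-U(x)\leqslant\delta(x)$ by the choice of the path. ∎

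## Appendix B. Proof of Theorem 2.1.

Normalize $U_{\min}=0$ and fix the initial state. Because $b_k\geqslant b_1\to+\infty$, all error terms below are uniform in the stage $k$, as well as in the states and times involved. By (b), $o(b_k)$ and $o(b_{k-1})$ are interchangeable.

Put $t_k=\lfloor kN/\nu\rfloor$ and $J_k=[\![t_{k-1},t_k]\!]$. Then $|J_k|>N/\nu$, and all transitions within $J_k$ have matrix $Q_{b_k}$. Let $A_k$ be the event that $X_n\in E_{\min}$ for some $n\in J_k$, and let $A_0$ be the sure event.

The Markov property at the first such $n$, together with (A.1), gives

$$
\mathrm P(A_k,\,X_{t_k}=y)\leqslant\exp\bigl(-b_kU(y)+o(b_k)\bigr),\qquad k\in[\![1,\nu]\!]. \tag{B.1}
$$

For $k\geqslant2$ and $n\in J_k$, we apply (B.1) to stage $k-1$ and (A.1) to stage $k$. Since $b_k\geqslant b_{k-1}$, we obtain

$$
\begin{aligned}
\mathrm P(A_{k-1},\,X_n=x)&\leqslant\sum_y\exp\bigl(-b_{k-1}U(y)-b_k(U(x)-U(y))^++o(b_k)\bigr)\\
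&\leqslant\exp\bigl(-b_{k-1}U(x)+o(b_{k-1})\bigr).
\end{aligned} \tag{B.2}
$$

For $x\notin E_{\min}$, let $B_k(x)$ be the event that $A_{k-1}$ occurs, $A_k$ does not, and $X_n=x$ for at least $|J_k|/|E|$ times $n\in J_k$. If $A_\nu$ fails, there is a first $k$ for which $A_k$ fails, and then some $B_k(x)$ occurs by the pigeonhole principle. Therefore

$$
\mathrm P(X_N\notin E_{\min})\leqslant \mathrm P(A_\nu,\,X_N\notin E_{\min})+\sum_{k=1}^{\nu}\sum_{x\notin E_{\min}}\mathrm P(B_k(x)).
$$

By (B.1) and (c), the first term is at most $\exp(-(1-o(1))\,b_\nu u)\leqslant N^{-\alpha+o(1)}$. The double sum has at most $\nu|E|=N^{o(1)}$ terms, so it remains to bound each of them by $N^{-\alpha+o(1)}$.

*Case* 1: $k\geqslant2$ and $b_{k-1}U(x)\geqslant\alpha\ln N$. Apply Markov's inequality to the number of visits to $x$ on the event $A_{k-1}$. By (B.2) and $U(x)\geqslant u>0$,

$$
\mathrm P(B_k(x))\leqslant\frac{|E|}{|J_k|}\sum_{n\in J_k}\mathrm P(A_{k-1},\,X_n=x)\leqslant\exp\bigl(-(1-o(1))\,b_{k-1}U(x)\bigr)\leqslant N^{-\alpha+o(1)}.
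$$

*Case* 2: $k=1$, or $k\geqslant2$ and $b_{k-1}U(x)<\alpha\ln N$. Put $c=\max\{\delta_{\max}/\Delta,\ \alpha rD\}<1$. Then

$$
b_k=O(\ln N)\qquad\text{and}\qquad b_k\delta(x)\leqslant c\ln N .
$$

For $k=1$ this follows from (a). For $k\geqslant2$ it follows from $b_kU(x)\leqslant\alpha r\ln N$, $U(x)\geqslant u$, and $\delta(x)\leqslant DU(x)$. Hence (A.2) gives $p:=p_{b_k}(x)\geqslant N^{-c+o(1)}$.

Put $L=N/(\nu|E|)=N^{1-o(1)}$. On $B_k(x)$, after its first visit to $x$ in $J_k$, the chain returns to $x$ at least $L-1$ times within $J_k$ without entering $E_{\min}$. The strong Markov property yields

$$
\mathrm P(B_k(x))\leqslant(1-p)^{L-1}\leqslant\mathrm e^{1-pL}\leqslant\exp\bigl(1-N^{1-c+o(1)}\bigr),
$$

which is less than $N^{-\alpha}$ for $N$ large enough. ∎

## Appendix C. Proof of Theorem 2.2.

Let $\tilde q_\beta$ agree with $q_\beta$ off the diagonal and with $Q_\beta^{\mathrm{SC}}$ on it. Rejected moves only add mass to the diagonal, so $q_\beta\leqslant\tilde q_\beta\leqslant1$. For every pair $(x,y)$,

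$$
-\beta^{-1}\ln Q^{\mathrm{SC}}_\beta(x,y)=-\beta^{-1}\ln\tilde q_\beta(x,y)+(U_\beta(y)-U_\beta(x))^+ .
$$

On $\operatorname{supp}(q^\star)$, the first term on the right tends to 0 by (ii). Elsewhere $x\neq y$ by (v), and this term tends to $+\infty$ by (vi). With (i), we obtain (2.1) with $V=V^{\mathrm{SC}}$, which is irreducible by (iii). Finally, $U(x)+V^{\mathrm{SC}}(x,y)$ equals $\max\{U(x),U(y)\}$ on $\operatorname{supp}(q^\star)$ and $+\infty$ elsewhere, so it is symmetric by (iv). ∎
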